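# Consistency and Minimax Analysis of Closed-loop Identification with an Unknown Continuous-time Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refined instrumental variable estimators are generically inconsistent under a continuous-time controller, because the plant input cannot be reconstructed from its samples. This paper determines when any estimator can be consistent, and at what rate, if the controller is unknown. The plant is scalar and strictly proper with known degrees $n>m$. The controller is linear and of arbitrary order, and the loop decays faster than $e^{-\gamma t}$. The reference is piecewise constant. The signals are sampled at a fixed period after a known stable rational prefilter whose poles are simple and remain distinct under sampling.

Under uniform gain and excitation bounds, and with Gaussian noise on the samples, there are three regimes. Prefilters whose channels satisfy an exact linear relation for every plant give the rate $N^{-1/2}$, and need at least $n+m+2$ channels. Every other prefilter has a critical decay rate $\alpha$, read from its poles and residues. If $\alpha<\gamma$, the minimax error is of order $N^{-(1-\alpha/\gamma)/2}$. If $\alpha>\gamma$, no estimator is consistent over the class. In particular, a common anti-aliasing filter with $n+m$ poles to the right of $-\gamma$ permits consistent estimation without interpolating the input.

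## 1 Problem Formulation

Let a single-input single-output plant operate, from rest at $t=0$, in the loop

$$
\mathcal S\colon\begin{cases}y(t)=G(p)u(t)+v(t),\\ u(t)=r(t)-C(p)y(t),\end{cases}\tag{1}
$$

where $p=d/dt$ and $v$ is a disturbance. The reference $r$ is generated from a sequence $r_k$ by a zero-order hold (ZOH) of period $h$. The plant and controller are

$$
G(p)=\frac{B(p)}{A(p)}=\frac{b_0p^m+\dots+b_m}{a_1p^n+\dots+a_np+1},\qquad C(p)=\frac{F(p)}{L(p)}.
$$

The parameter vector $\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$ has $d=n+m+1$ entries. Put $Q=AL+BF$, $w=L/Q$ and $\boldsymbol\beta=[A,\ B]^\top$. The transfer matrix from $(r,v)$ to $(u,y)$ and its first column are

$$
\mathbf T=\frac1Q\begin{bmatrix}AL&-AF\\ BL&AL\end{bmatrix},\qquad \mathbf H=\boldsymbol\beta w.\tag{2}
$$

Before being sampled at $t_k=kh$, the signals pass through a known analogue prefilter $\mathbf W(p)$ with $n_z$ output channels. The data are $r_k$ and

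$$
\mathbf z_k=\left\{\mathbf W(p)\begin{bmatrix}u(t)\\ y(t)\end{bmatrix}\right\}_{t=t_k}+\mathbf e_k,\qquad k=0,\dots,N-1,\tag{3}
$$

where $\mathbf e_k$ is measurement noise and right limits are taken at jumps. Direct sampling corresponds to $\mathbf W=\mathbf I$, and a common anti-aliasing filter $\Lambda$ to $\mathbf W=\Lambda\mathbf I$.

For direct sampling, Pan, Welsh, González and Rojas [1] showed that the closed-loop simplified refined instrumental variable (CLSRIVC) estimator is generically inconsistent. As in open loop [2], the cause is the intersample behaviour of $u$. The same conclusion holds for the SRIVC estimator on closed-loop data [3]. Known remedies constrain that behaviour, through a discrete-time controller [3], a known multisine input [4] or band-limited signals [5]. Consistency has also been obtained in related models by letting $h\to0$ [6] or by sampling at random times [7].

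Here $h$ is fixed, and the controller is unknown and of arbitrary order, so the intersample behaviour of $u$ has no finite parameterisation. The closed-loop poles are required to lie in $\operatorname{Re}s<-\gamma$ for some $\gamma>0$. We ask which prefilters allow $\theta$ to be estimated consistently, and how accurately.

Let $\mathbf W$ have simple stable poles $s_1,\dots,s_q$, and let $s_0=0$ be the pole contributed by the hold. Write

$$
\frac{\mathbf W(s)}{s}=\sum_{j=0}^q\frac{\mathbf R_j}{s-s_j}=\frac{\mathbf P(s)}{D(s)},\qquad D(s)=\prod_{j=0}^q(s-s_j),\tag{4}
$$

where $\mathbf P$ is a polynomial matrix of degree at most $q$. We use the following terms.

- The *decay rate* of $s_j$ is $\alpha_j=-\operatorname{Re}s_j$, and $s_j$ is *slow* if $\alpha_j\le\gamma$.
- The point $s_j$ is a *node* if $\operatorname{rank}\mathbf R_j=2$.
- With the nodes listed by increasing decay rate, the *critical decay rate* $\alpha$ is that of the $d$-th node. It is $\infty$ if there are fewer than $d$ nodes. The set $J$ indexes the slow nodes among the first $d$.
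- The prefilter is *exact* if the entries of $\mathbf P\boldsymbol\beta$ are linearly dependent over $\mathbb R$ for every $\theta\in\mathbb R^d$. Its noise-free outputs then satisfy a static linear relation, whatever the input.

Under the assumptions of Section 2, Theorem 2 gives the following classification.

| Prefilter | Minimax error |
|---|---|
| Exact, which requires $n_z\ge n+m+2$ | Of order $N^{-1/2}$ |
| Not exact, $\alpha<\gamma$ | Of order $N^{-(1-\alpha/\gamma)/2}$ |
| Not exact, $\alpha>\gamma$ | Bounded away from zero |

The estimator for the second case works as follows. The step response $\mathbf x(t)$ of $\mathbf W\mathbf H$ contains a term $\mathbf R_j\mathbf H(s_j)e^{s_jt}$ for each slow node. This term outlasts every closed-loop mode, and by (2) it reveals the ratio $B(s_j):A(s_j)$.

Let $\mathbf g_0=\mathbf x(0)$ and $\mathbf g_l=\mathbf x(t_l)-\mathbf x(t_{l-1})$. With delayed references as instruments [8], form

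$$
\hat{\mathbf g}_l=\frac1{N-l}\sum_{k=0}^{N-l-1}r_k\mathbf z_{k+l},\qquad \hat{\mathbf x}_k=\sum_{l=0}^k\hat{\mathbf g}_l.
$$

Let $\ell_j(z)=\sum_{i=0}^q\ell_{ji}z^i$ be the Lagrange polynomial that equals one at $e^{s_jh}$ and zero at $e^{s_lh}$ for $l\ne j$. For a delay $K$, define

$$
\hat{\mathbf H}_j=e^{-s_jt_K}\mathbf R_j^\dagger\sum_{i=0}^q\ell_{ji}\hat{\mathbf x}_{K+i},\qquad
\hat\theta_K\in\arg\min_{\theta\in\Theta}\sum_{j\in J}\Big|[-B(s_j),\ A(s_j)]\,\hat{\mathbf H}_j\Big|^2,\tag{5}
$$

where $\dagger$ denotes the pseudo-inverse and $\Theta$ is the parameter set. The criterion is quadratic in $\theta$, and uses neither the controller nor an interpolation of the data.

Several ingredients have precedents. Analogue state-variable filters [9] are the classical exact prefilters. The extraction of exponential moments from samples taken after a rational filter comes from sampling theory [10, 11], and that theory has been applied to identification with sparse inputs [12]. Reading transfer function values from an interconnection is the idea of moment matching [13], and fractional exponents are familiar from analytic extrapolation [14]. To our knowledge, the characterisation in Theorem 1 and the classification in Theorem 2 are new.

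## 2 Theoretical Analysis

Call $\theta$ *admissible* if $a_1\neq0$ and $A$ and $B$ are coprime. All plants below are admissible, but they need not be stable.

**Assumption 1.** The degrees $n>m\ge0$ are known, and $\Theta$ is a known compact set of admissible vectors.

**Assumption 2.** The controller is real, rational and proper, of arbitrary order. The loop is *$\gamma$-stable*, meaning that the zeros of $Q$ lie in $\operatorname{Re}s<-\gamma$.

**Assumption 3.** The prefilter is real, rational, proper and asymptotically stable. Its poles are simple, the numbers $e^{s_jh}$ are distinct, and its rows are linearly independent over $\mathbb R$.

**Assumption 4.** The $r_k$ are i.i.d. with zero mean, unit variance and finite fourth moment. The disturbance is any measurable process with $\sup_t\mathbb E\{v(t)^2\}\le\sigma_v^2$. The $\mathbf e_k$ are i.i.d. $\mathcal N(\mathbf 0,\sigma_e^2\mathbf I)$ with $\sigma_e>0$. The three processes are mutually independent.

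Since $d\ge2$, we have $\alpha>0$. Since $n>m$, every loop has $\mathbf H(\infty)=[1,\ 0]^\top$.

We write $|\cdot|$ for the Euclidean norm of a vector or of polynomial coefficients, and for the induced matrix norm. A proper rational matrix $\mathbf Y$ is $\gamma$-stable if its poles lie in $\operatorname{Re}s<-\gamma$. Let $d\mathbf Y(t)$ denote its impulse response, including the impulse $\mathbf Y(\infty)$ at zero, and put

$$
\|\mathbf Y\|_\gamma=\int_{[0,\infty)}e^{\gamma t}\,|d\mathbf Y(t)|.
$$

This norm bounds $|\mathbf Y(s)|$ on $\operatorname{Re}s\ge-\gamma$.

The *excitation level* $\kappa$ of a loop is defined according to the type of prefilter.

- If $\mathbf W$ is not exact, $\kappa=\min_{j\in J}|\mathbf H(s_j)|$, with $\kappa=\infty$ for empty $J$. It is positive unless $L$ vanishes at one of these nodes.
- If $\mathbf W$ is exact, fix an integer $K_0\ge n+q$ and let $\zeta$ be the impulse response of $w/D$. Then $\kappa$ is the smallest singular value of $[\zeta^{(i)}(t_k)]_{0\le k\le K_0,\ 0\le i\le n+q}$. It is positive for large $K_0$ if distinct zeros of $QD$ remain distinct under $s\mapsto e^{sh}$.

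Given $M,\mu>0$, let $\mathcal C$ be the class of loops that satisfy Assumption 2 with $\theta\in\Theta$, $\|\mathbf T\|_\gamma\le M$ and $\kappa\ge\mu$. The minimax error is

$$
\mathcal R_N=\inf_{\hat\theta}\ \sup_{\mathcal C,\,v}\ \mathbb E|\hat\theta-\theta|,
$$

where the infimum is over all measurable functions of the data. The last assumption excludes degenerate classes.

**Assumption 5.** Some loop $\mathcal S^\circ\in\mathcal C$ has $\theta^\circ$ in the interior of $\Theta$, $\|\mathbf T^\circ\|_\gamma<M$ and $\kappa^\circ>\mu$.

The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the fixed quantities above. They do not depend on $N$, $K$ or the loop being estimated.

The first three lemmas concern estimation.

**Lemma 1.** *For admissible $\theta^*$, the map $\theta\mapsto AB^*-BA^*$ is an affine bijection from $\mathbb R^d$ onto the real polynomials of degree at most $n+m$. Moreover, $|\theta-\theta^*|\lesssim|AB^*-BA^*|$ uniformly in $\theta^*\in\Theta$.*

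*Proof.* If $AB^*=BA^*$, then $A^*$ divides $A$. The degrees and the normalisation $A(0)=A^*(0)=1$ give $\theta=\theta^*$. An affine map between spaces of equal dimension with exactly one zero is bijective. Uniformity follows from compactness. ∎

**Lemma 2.** *For a $\gamma$-stable loop and a slow $s_j$,*

$$
\Big|e^{-s_jt_K}\sum_{i=0}^q\ell_{ji}\mathbf x(t_{K+i})-\mathbf R_j\mathbf H(s_j)\Big|\lesssim\|\mathbf H\|_\gamma\,e^{-(\gamma-\alpha_j)t_K}.
$$

*Proof.* By (4),

$$
\mathbf x(t)=\sum_{l=0}^q\mathbf R_l\int_{[0,t]}e^{s_l(t-\tau)}\,d\mathbf H(\tau).\tag{6}
$$

For $t\ge t_K$, split the integrals at $t_K$. Since $|e^{s_l(t-\tau)}|\le1$, the parts over $(t_K,t]$ are $\lesssim\|\mathbf H\|_\gamma e^{-\gamma t_K}$. The parts over $[0,t_K]$ are constant vectors times $e^{s_lt}$, so the Lagrange combination retains only

$$
e^{s_jt_K}\mathbf R_j\int_{[0,t_K]}e^{-s_j\tau}\,d\mathbf H(\tau).
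$$

This integral differs from $\mathbf H(s_j)$ by at most $\|\mathbf H\|_\gamma e^{-(\gamma-\alpha_j)t_K}$. ∎

**Lemma 3.** *Under Assumptions 1–4, the following statements hold.*

1. *Uniformly over $\mathcal C$, $v$ and $l\le N/2$, we have $\mathbb E|\hat{\mathbf g}_l-\mathbf g_l|^2\lesssim1/N$.*
2. *If two loops in $\mathcal C$ satisfy $\sum_l|\mathbf g_l-\mathbf g'_l|\le\sigma_eN^{-1/2}$, then $\mathcal R_N\ge|\theta-\theta'|/4$.*

*Proof.* We have $\mathbf z_k=\sum_{i=0}^k\mathbf g_ir_{k-i}+\boldsymbol\xi_k$, where $\boldsymbol\xi$ is independent of $r$. The bound $\|\mathbf W\mathbf T\|_0\le\|\mathbf W\|_0M$ gives $\sum_i|\mathbf g_i|\lesssim1$ and, by Minkowski's inequality, $\mathbb E|\boldsymbol\xi_k|^2\lesssim1$. Now

$$
(N-l)(\hat{\mathbf g}_l-\mathbf g_l)=\mathbf g_l\sum_k(r_k^2-1)+\sum_k\sum_{\substack{i\le k+l\\ i\ne l}}\mathbf g_ir_kr_{k+l-i}+\sum_kr_k\boldsymbol\xi_{k+l}.
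$$

The first and last sums have orthogonal terms. In the middle sum, products belonging to different unordered pairs of indices are orthonormal, and each pair occurs at most twice. All three sums therefore have second moment $\lesssim N$, which proves Statement 1.

Statement 2 is Le Cam's two-point argument [15]. Take $v=0$. The Kullback–Leibler divergence between the two data distributions is

$$
\frac1{2\sigma_e^2}\sum_{k<N}\mathbb E\Big|\sum_{l\le k}(\mathbf g_l-\mathbf g_l')r_{k-l}\Big|^2\le\frac12.
$$

By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbb E|\hat\theta-\theta|+\mathbb E'|\hat\theta-\theta'|\ge|\theta-\theta'|/2$ for every estimator. ∎

Next, we construct controllers that hide a change of plant. Lemma 4 is a form of the Youla parameterisation [16].

**Lemma 4.** *Take a $\gamma$-stable loop and a real scalar $\gamma$-stable $X$ of relative degree greater than $2n$. There is a proper controller that forms a $\gamma$-stable loop with the same plant and gives the transfer matrix $\mathbf T-X\boldsymbol\beta\,[B,\ A]$.*

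*Proof.* Write $X=X_1/X_2$ in lowest terms and set

$$
F'=FX_2+AQX_1,\qquad L'=LX_2-BQX_1.
$$

Then $AL'+BF'=QX_2$. Since $\deg Q=n+\deg L$, both $AQX_1$ and $BQX_1$ have lower degree than $LX_2$, so $F'/L'$ is proper. Substitution in (2) gives the transfer matrix. ∎

Fix $\nu=2n+q+1$. Call $\Phi$ a *correction* if it is real, scalar, $\gamma$-stable and of relative degree greater than $\nu$. Denote its impulse response by $\phi$, and put $\langle\Phi\rangle=\max_{0\le i\le\nu}\|s^i\Phi\|_\gamma$.

Lemma 4 applies with $X=D\Phi$. By (4), the resulting loop satisfies

$$
\mathbf x'(t)=\mathbf x(t)-(B\mathbf P\boldsymbol\beta)(p)\,\phi(t),\qquad\|\mathbf T'-\mathbf T\|_\gamma\lesssim\langle\Phi\rangle.\tag{7}
$$

The next lemma shows that one scalar correction can adjust the samples of all channels at once.

**Lemma 5.** *Let $\mathbf V$ be a column of linearly independent real polynomials of degree less than $\nu$. The following statements hold, with constants that are locally uniform in $\mathbf V$.*

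1. *Let $\boldsymbol\varepsilon(t)$ be the impulse response of a real, strictly proper, $\gamma$-stable column, with $\boldsymbol\varepsilon(0)=\mathbf 0$. There is a correction such that*
$$
(\mathbf V(p)\phi)(t_k)=\boldsymbol\varepsilon(t_k)\quad(k\ge0),\qquad\langle\Phi\rangle\lesssim\sum_{i<2\nu}\int_0^\infty e^{\gamma t}|\boldsymbol\varepsilon^{(i)}(t)|\,dt.
$$
2. *Let $\boldsymbol\varepsilon_k$ be real vectors that vanish for $k=0$ and for $k>K$, and let $\eta>0$. There is a correction with only real poles such that*
$$
\sum_{k\ge0}|(\mathbf V(p)\phi)(t_k)-\boldsymbol\varepsilon_k|\le\eta,\qquad\langle\Phi\rangle\lesssim\eta+\sum_ke^{\gamma t_k}|\boldsymbol\varepsilon_k|.
$$

*Proof.* The coefficient matrix of $\mathbf V$ has full row rank. Hence there is a row $\mathbf a(\tau)$ of polynomials of degree less than $\nu$, continuous in $\mathbf V$, with $(\mathbf V(p)\mathbf a)(0)=\mathbf I$.

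*Statement 1.* Choose a real trigonometric polynomial $\psi$ of period $h$ with $\psi(\tau)=\tau+O(\tau^\nu)$ as $\tau\to0$. A Taylor polynomial of $(h/2\pi)\arcsin$, evaluated at $\sin(2\pi\tau/h)$, has this property. Define

$$
\phi(t)=\mathbf a(\psi(t))\sum_{l<\nu}\frac{(-\psi(t))^l}{l!}\,\boldsymbol\varepsilon^{(l)}(t).
$$

Taylor's formula for $\boldsymbol\varepsilon$ about $t_k+\tau$ gives

$$
\phi(t_k+\tau)=\mathbf a(\tau)\boldsymbol\varepsilon(t_k)+O(\tau^\nu).
$$

This proves the interpolation property. It also shows that $\phi^{(i)}(0)=0$ for $i<\nu$. The function $\phi$ is a real exponential polynomial whose exponents have the same real parts as those of $\boldsymbol\varepsilon$. Its Laplace transform is therefore a correction, and the bound follows from Leibniz's rule.

*Statement 2.* Let $\chi$ be smooth, equal to one near zero and supported in $(-h/2,h/2)$. The function

$$
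\phi_0(t)=\sum_{k=1}^K\chi(t-t_k)\,\mathbf a(t-t_k)\boldsymbol\varepsilon_k
$$

interpolates exactly. It also satisfies $\int e^{\gamma t}|\phi_0^{(i)}|\,dt\lesssim\sum_ke^{\gamma t_k}|\boldsymbol\varepsilon_k|$ for $i\le\nu$.

It remains to make the transform rational. Put $f_0=(p+\gamma+1)^\nu\phi_0$. Since $f_0$ has compact support, $e^{(\gamma+1)t}f_0(t)$ is a continuous function of $e^{-t}\in[0,1]$. For any $\eta'>0$, Weierstrass's theorem gives a real finite combination $f$ of the functions $e^{-(\gamma+l)t}$, $l\ge1$, with $|f-f_0|\le\eta'e^{-(\gamma+1)t}$.

Let $\Phi$ be the transform of $f$ divided by $(s+\gamma+1)^\nu$. Then $\phi^{(i)}-\phi_0^{(i)}$ is the response of $s^i/(s+\gamma+1)^\nu$ to $f-f_0$, so

$$
|\phi^{(i)}(t)-\phi_0^{(i)}(t)|\lesssim\eta'(1+t)^\nu e^{-(\gamma+1)t},\qquad i\le\nu.
$$

Both claims follow for small $\eta'$. ∎

Suppose that $\mathbf W$ is not exact. Call an admissible $\theta$ *regular* if the entries of $\mathbf P\boldsymbol\beta$ are linearly independent and $B(s_j)\mathbf R_j\boldsymbol\beta(s_j)\neq\mathbf 0$ whenever $\mathbf R_j\ne\mathbf 0$. Each condition fails only on a proper algebraic subset of $\mathbb R^d$, so the regular plants form an open set of full measure.

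Theorem 1 shows that, among regular plants, the sampled response determines the values of $G$ at the slow nodes and nothing else.

**Theorem 1.** *Let $n>m$, and let $\mathbf W$ satisfy Assumption 3 and not be exact. Let $\mathcal S^*$ be a $\gamma$-stable loop with $L^*(s_j)\ne0$ at every slow node, and let $\theta$ be regular. The following statements are equivalent.*

1. *Some proper rational controller forms with $\theta$ a $\gamma$-stable loop that has the same noise-free samples as $\mathcal S^*$ for every ZOH reference.*
2. *$A(s_j)B^*(s_j)=B(s_j)A^*(s_j)$ at every slow node.*

*Proof.* Statement 1 says that $\mathbf x(t_k)=\mathbf x^*(t_k)$ for all $k$. Suppose it holds. Both loops are $\gamma'$-stable for some $\gamma'>\gamma$. Applying Lemma 2 with $\gamma'$ and letting $K\to\infty$ gives $\mathbf R_j\mathbf H(s_j)=\mathbf R_j\mathbf H^*(s_j)$ for every slow $s_j$. At a node this implies $\mathbf H(s_j)=\mathbf H^*(s_j)\neq\mathbf 0$. Thus $\boldsymbol\beta(s_j)$ and $\boldsymbol\beta^*(s_j)$ are parallel, which is Statement 2.

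For the converse, start from any controller that makes the loop with $\theta$ $\gamma$-stable. One exists by pole placement. Let $I$ index the slow $s_j$ with $\mathbf R_j\ne\mathbf 0$. For each $j\in I$ there is a unique $\rho_j$ with

$$
\mathbf R_j\boldsymbol\beta^*(s_j)=\rho_j\mathbf R_j\boldsymbol\beta(s_j).\tag{8}
$$

Indeed, $\mathbf R_j\boldsymbol\beta(s_j)\ne\mathbf 0$, and either $\mathbf R_j$ has rank one or Statement 2 applies.

Let $X=U(s)/(s+\gamma+1)^\nu$, where $U$ is the Lagrange interpolant for which

$$
X(s_j)=\frac{w(s_j)-\rho_jw^*(s_j)}{B(s_j)},\qquad j\in I.\tag{9}
$$

The polynomial $U$ is real by conjugate symmetry, and $\deg U\le q$. Lemma 4 therefore gives a loop with $\mathbf H_1=\boldsymbol\beta(w-BX)$. By (8) and (9),

$$
\mathbf R_j\mathbf H_1(s_j)=\mathbf R_j\mathbf H^*(s_j),\qquad j\in I.\tag{10}
$$

The difference $\boldsymbol\varepsilon=\mathbf x_1-\mathbf x^*$ has transform $(\mathbf P/D)(\mathbf H_1-\mathbf H^*)$. Its slow poles cancel by (10), so it is $\gamma$-stable. Both factors are strictly proper, so $\boldsymbol\varepsilon(0)=\mathbf 0$. By regularity, Statement 1 of Lemma 5 applies with $\mathbf V=B\mathbf P\boldsymbol\beta$. The loop (7) then has the same sampled step response as $\mathcal S^*$. ∎

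We now come to the main result.

**Theorem 2.** *Under Assumptions 1–5, the following statements hold.*

1. *If $\mathbf W$ is exact, then $\mathcal R_N\asymp N^{-1/2}$. The smallest number of channels of an exact prefilter is $n+m+2$.*
2. *If $\mathbf W$ is not exact and $\alpha<\gamma$, then*
$$
\mathcal R_N\asymp N^{-\frac12\left(1-\frac\alpha\gamma\right)}.
$$
*The estimator (5) with $K=\lceil\log N/(2\gamma h)\rceil$ attains this rate.*
3. *If $\mathbf W$ is not exact and $\alpha>\gamma$, then $\mathcal C$ contains loops with different plants that produce identical data when $v=0$. Hence $\inf_N\mathcal R_N>0$, and no estimator is consistent throughout the class.*

*Proof.* We treat Statements 2 and 3 first. In the upper bounds, a star marks the true loop.

*Upper bound in Statement 2.* Here $J$ has $d$ elements. Put $\Delta_l=|\hat{\mathbf g}_l-\mathbf g_l|$. The accumulated error $\hat{\mathbf x}_K-\mathbf x(t_K)$ enters $\hat{\mathbf H}_j$ with the factor $\ell_j(1)$, which vanishes unless $j=0$. Lemma 2 therefore gives

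$$
\Delta:=\max_{j\in J}|\hat{\mathbf H}_j-\mathbf H^*(s_j)|\lesssim e^{-(\gamma-\alpha)t_K}+\sum_{l=0}^K\Delta_l+e^{\alpha t_K}\sum_{l=K+1}^{K+q}\Delta_l.\tag{11}
$$

Replacing $\hat{\mathbf H}_j$ by $\mathbf H^*(s_j)$ changes each residual in (5) by $\lesssim\Delta$, uniformly on $\Theta$. After this replacement the residual is

$$
w^*(s_j)\,(AB^*-BA^*)(s_j),
$$

which vanishes at $\theta^*$. Since $\hat\theta_K$ is a minimiser, these quantities are $\lesssim\Delta$ at $\hat\theta_K$.

The excitation bound gives $|w^*(s_j)|\gtrsim1$. A polynomial of degree at most $d-1$ is determined by its values at $d$ fixed points, so Lemma 1 yields

$$
|\hat\theta_K-\theta^*|\lesssim\Delta.\tag{12}
$$

Since $K+1\lesssim e^{\alpha t_K}$, Lemma 3 gives, for $K+q\le N/2$,

$$
\mathbb E|\hat\theta_K-\theta^*|\lesssim e^{-(\gamma-\alpha)t_K}+e^{\alpha t_K}N^{-1/2}.
$$

The stated delay makes $e^{\gamma t_K}\asymp N^{1/2}$, which proves the bound.

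*A family of alternatives.* We use the following consequence of Cauchy's formula. Suppose that proper rational matrices $\mathbf Y_\delta$ have their poles inside a fixed contour in $\operatorname{Re}s<-\gamma$, and are $O(\delta)$ on the contour and at infinity. Then $\|\mathbf Y_\delta\|_\gamma=O(\delta)$. Moreover, for some $\gamma'>\gamma$, each derivative of the impulse response is $O(\delta e^{-\gamma't})$ on $t>0$.

In particular, $\mathbf T$ is locally Lipschitz in $\theta$ when the controller is fixed. For a prefilter that is not exact, we may therefore take $\theta^\circ$ in Assumption 5 to be regular. Let

$$
I=\{j:\ \mathbf R_j\neq\mathbf 0,\ \alpha_j<\alpha,\ \alpha_j\le\gamma\}.
$$

This set is closed under conjugation of the $s_j$ and contains at most $n+m$ nodes. Let $\Pi(s)$ be the product of $s-s_j$ over those nodes, with $\Pi=1$ if there are none. By Lemma 1 there is $\vartheta\ne0$ such that $\theta_\delta=\theta^\circ+\delta\vartheta$ satisfies

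$$
A_\delta B^\circ-B_\delta A^\circ=\delta\,\Pi.\tag{13}
$$

For small $\delta>0$, the plant $\theta_\delta$ is regular, lies in $\Theta$ and forms a $\gamma$-stable loop with $C^\circ$. Apply the construction (8)–(10) to this loop, with $\mathcal S^*=\mathcal S^\circ$ and the present set $I$. Equation (13) ensures that (8) is solvable. The numbers $\rho_j$ are smooth in $\delta$ and equal one at $\delta=0$, so $U=O(\delta)$.

The resulting loop $\mathcal S_\delta$ has its poles among the zeros of $(A_\delta L^\circ+B_\delta F^\circ)(s+\gamma+1)^\nu$. With $\mathbf Y_\delta=\mathbf H_\delta-\mathbf H^\circ$, it satisfies

$$
\|\mathbf T_\delta-\mathbf T^\circ\|_\gamma\lesssim\delta,\qquad\mathbf R_j\mathbf Y_\delta(s_j)=\mathbf 0\quad(j\in I).\tag{14}
$$

Put $\boldsymbol\varepsilon=\mathbf x_\delta-\mathbf x^\circ$ and $\mathbf V=B_\delta\mathbf P\boldsymbol\beta_\delta$. As before, $\boldsymbol\varepsilon(0)=\mathbf 0$. Any $\gamma$-stable loop with plant $\theta_\delta$ belongs to $\mathcal C$ once $\|\mathbf T-\mathbf T^\circ\|_\gamma$ is small enough, because this norm controls $\mathbf H$ at the slow nodes.

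*Statement 3.* Here $I$ contains every slow $s_j$ with $\mathbf R_j\ne\mathbf 0$. By (14), the transform $(\mathbf P/D)\mathbf Y_\delta$ of $\boldsymbol\varepsilon$ is $\gamma$-stable, and the contour estimate applies to it. Statement 1 of Lemma 5 gives a correction with $\langle\Phi\rangle\lesssim\delta$.

By (7), we obtain a loop with plant $\theta_\delta$ and the same sampled step response as $\mathcal S^\circ$. It belongs to $\mathcal C$ for a small fixed $\delta$. Lemma 3 gives $\mathcal R_N\ge\delta|\vartheta|/4$ for every $N$.

*Lower bound in Statement 2.* Express $\boldsymbol\varepsilon(t)$ by (6), with $\mathbf Y_\delta$ in place of $\mathbf H$. For $j\in I$, (14) turns the $j$-th term into

$$
-\mathbf R_j\int_{(t,\infty)}e^{s_j(t-\tau)}\,d\mathbf Y_\delta(\tau),
$$

whose norm is $\lesssim\delta e^{-\gamma t}$. Every other non-zero term has $\alpha_j\ge\alpha$, so that $|e^{s_j(t-\tau)}|\le e^{-\alpha t}e^{\gamma\tau}$ for $0\le\tau\le t$. Hence

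$$
|\boldsymbol\varepsilon(t)|\lesssim\delta e^{-\alpha t}.
$$

We cancel this discrepancy up to the time at which it falls below the noise level. For a small constant $c_0>0$, set

$$
K=\Big\lceil\frac{\log N}{2\gamma h}\Big\rceil,\qquad\delta=c_0e^{-(\gamma-\alpha)t_K},\qquad\eta=c_0N^{-1/2}.
$$

Apply Statement 2 of Lemma 5 with $\boldsymbol\varepsilon_k=\boldsymbol\varepsilon(t_k)$ for $k\le K$. The loop (7) has plant $\theta_\delta$ and satisfies

$$
\|\mathbf T'-\mathbf T^\circ\|_\gamma\lesssim\delta+\eta+\delta\sum_{k\le K}e^{(\gamma-\alpha)t_k}\lesssim c_0,
$$

$$
\sum_l|\mathbf g_l'-\mathbf g_l^\circ|\le2\sum_k|\mathbf x'(t_k)-\mathbf x^\circ(t_k)|\lesssim\eta+\delta\sum_{k>K}e^{-\alpha t_k}\lesssim c_0N^{-1/2}.
$$

The constants do not depend on $c_0$ or $N$. For small $c_0$, the loop is in $\mathcal C$ and Lemma 3 applies. Thus $\mathcal R_N\gtrsim\delta\asymp N^{-(1-\alpha/\gamma)/2}$.

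*Statement 1.* Suppose that $\boldsymbol\lambda^\top\mathbf P\boldsymbol\beta=0$ for an admissible $\theta$ and a real unit vector $\boldsymbol\lambda$. By coprimeness,

$$
\boldsymbol\lambda^\top\mathbf P=f\,[-B,\ A]\tag{15}
$$

for a polynomial $f$ of degree at most $q$. The rows of $\mathbf P$ are independent, so $f\neq0$, and $|f|\gtrsim1$ when $\theta\in\Theta$.

Let $(\hat\theta,\hat{\boldsymbol\lambda})$ minimise $\sum_{k\le K_0}|\boldsymbol\lambda^\top\hat{\mathbf x}_k|^2$ over the compact set of such pairs with $\theta\in\Theta$. Put $\Delta^2=\sum_{k\le K_0}|\hat{\mathbf x}_k-\mathbf x^*(t_k)|^2$. By exactness, some feasible $\boldsymbol\lambda$ annihilates $\mathbf x^*=(\mathbf P\boldsymbol\beta^*)(p)\zeta^*$. Consequently

$$
\sum_{k\le K_0}|\hat{\boldsymbol\lambda}^\top\mathbf x^*(t_k)|^2\le4\Delta^2.
$$

The excitation bound and (15) now give

$$
|\hat f\,(\hat AB^*-\hat BA^*)|=|\hat{\boldsymbol\lambda}^\top\mathbf P\boldsymbol\beta^*|\le2\Delta/\mu.
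$$

Polynomials of bounded degree satisfy $|f_1f_2|\gtrsim|f_1||f_2|$, by compactness of the unit sphere. Lemmas 1 and 3 thus yield $\mathbb E|\hat\theta-\theta^*|\lesssim\mathbb E\Delta\lesssim N^{-1/2}$.

For the lower bound, move $\theta^\circ$ by $c_0N^{-1/2}$ and keep the controller fixed. For small $c_0$ the loop remains in $\mathcal C$ by continuity, and $\sum_l|\mathbf g_l-\mathbf g_l^\circ|\lesssim c_0N^{-1/2}$. Lemma 3 gives $\mathcal R_N\gtrsim N^{-1/2}$.

It remains to count channels. On some open set of admissible plants, the coefficient matrix of $\mathbf P\boldsymbol\beta$ has constant rank. Its left kernel then contains, locally, a continuous unit vector $\boldsymbol\lambda(\theta)$. By (15), this vector determines $B/A$ and hence $\theta$. It therefore injects an open subset of $\mathbb R^d$ continuously into a sphere of dimension $n_z-1$. Invariance of domain gives $n_z\ge d+1=n+m+2$.

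Equality is attained by the state-variable filter with outputs $p^iu/E(p)$, $0\le i\le m$, and $p^iy/E(p)$, $0\le i\le n$, where $E$ has degree $n$ and distinct negative real zeros. ∎

Corollary 1 specialises the result to the usual measurement arrangement. Its second statement includes the direct sampling and ZOH disturbance considered in [1].

**Corollary 1.** *Let $n>m$, and let $\mathbf W=\Lambda\mathbf I$ satisfy Assumption 3 with $\Lambda(0)\ne0$.*

1. *Suppose that Assumptions 1–5 hold and that $\Lambda$ has at least $n+m$ poles in $\operatorname{Re}s>-\gamma$. Then Statement 2 of Theorem 2 applies, with $\alpha$ the $(n+m)$-th smallest decay rate of these poles. A Butterworth filter of order $q\ge n+m$ and cut-off $\omega_c<\pi/h$ has $\alpha\le\pi(n+m)\omega_c/(2q)$, so it meets the pole condition for all large $q$.*
2. *Suppose that $\Lambda$ has fewer than $n+m$ poles in $\operatorname{Re}s\ge-\gamma$. For every $\gamma$-stable loop there are $\gamma$-stable loops with different plants, arbitrarily close to it in $|\theta-\theta'|+\|\mathbf T-\mathbf T'\|_\gamma$, that give the same samples for every ZOH reference and every ZOH disturbance.*

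*Proof.* All of $s_0,\dots,s_q$ are nodes, and $\mathbf W$ is not exact because $2<n+m+2$. The Butterworth decay rates are $\omega_c\sin((2j-1)\pi/(2q))$, $j=1,\dots,q$. The $(n+m)$-th smallest occurs at $j=\lceil(n+m)/2\rceil$. This proves Statement 1.

For Statement 2, denote the given loop by $\mathcal S^\circ$. Take $\theta_\delta$ from (13) and keep the controller. The matrix (2) is homogeneous of degree zero in $(A,B)$, so $\mathbf T_\delta-\mathbf T^\circ$ vanishes at the slow nodes. It also vanishes at infinity. Thus $(\Lambda/s)(\mathbf T_\delta-\mathbf T^\circ)$ is $\gamma$-stable and its impulse response starts at zero.

Its two diagonal entries coincide. Apply Statement 1 of Lemma 5 to its $(1,1)$, $(2,1)$ and $(1,2)$ entries, with

$$
\mathbf V=\frac{\Lambda D}{s}\,[A_\delta B_\delta,\ B_\delta^2,\ A_\delta^2]^\top.
$$

These polynomials have degree less than $\nu$, and they are independent because $B_\delta/A_\delta$ is not constant. The contour estimate gives $\langle\Phi\rangle=O(\delta)$. Lemma 4 with $X=D\Phi$ then matches all four sampled step responses of $\Lambda\mathbf T^\circ$. ∎

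The optimal delay in Theorem 2 depends on $\gamma$. Lepski's method [17] removes this dependence at a logarithmic cost. Put $\eta_N=N^{-1/2}\log N$ and $\bar K=\lceil\log N/(2\alpha h)\rceil$. Let $\hat K$ be the smallest $K\le\bar K$ such that

$$
|\hat\theta_K-\hat\theta_{K'}|\le2\eta_Ne^{\alpha t_{K'}}\qquad\text{for all }K\le K'\le\bar K.
$$

**Corollary 2.** *Under the conditions of Statement 2 of Theorem 2, the estimator $\hat\theta_{\hat K}$ uses none of $\gamma$, $M$ and $\mu$. With probability $1-O(1/\log N)$, uniformly over $\mathcal C$ and $v$, it satisfies $|\hat\theta_{\hat K}-\theta^*|\lesssim\eta_N^{1-\alpha/\gamma}$.*

*Proof.* Let $\bar\Delta=\max_{l\le\bar K+q}\Delta_l$. By (11) and (12), there is a constant $c_1$ such that

$$
|\hat\theta_K-\theta^*|\le c_1e^{\alpha t_K}\big(e^{-\gamma t_K}+\bar\Delta\big),\qquad K\le\bar K.
$$

By Lemma 3, Chebyshev's inequality and a union bound, $c_1\bar\Delta\le\eta_N/2$ with the stated probability. Let $K_*$ be the smallest $K$ with $c_1e^{-\gamma t_K}\le\eta_N/2$. Then $K_*\le\bar K$ for large $N$.

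On the above event, $|\hat\theta_K-\theta^*|\le\eta_Ne^{\alpha t_K}$ for $K_*\le K\le\bar K$. Hence $\hat K\le K_*$, and

$$
|\hat\theta_{\hat K}-\theta^*|\le3\eta_Ne^{\alpha t_{K_*}}\lesssim\eta_N^{1-\alpha/\gamma}.\qquad\blacksquare
$$

Consistency therefore does not require a reconstructable input. The sampling period affects the constants in Theorem 2, but neither the regime nor the exponent. The lower bounds need only $\mathbb E\{r_k^2\}\le1$ and independence from the noise, so coloured, periodic or oversampled ZOH references cannot improve the rates.

The bounds on $\mathcal R_N$ also persist if the closed-loop poles, including those of $\mathcal S^\circ$, are confined to $|\operatorname{Im}s|<\pi/h$ as in [1]. Statement 2 of Lemma 5 adds only real poles, and when $\alpha>\gamma$ it can be used with $\delta$ fixed, $K$ large and $\eta$ small.

The proof of the upper bound covers two practical variations. First, it applies to any $d$ nodes with $\alpha_j<\gamma$ and $|\mathbf H(s_j)|\ge\mu$, with $\alpha$ their largest decay rate. Integral action, which gives $\mathbf H(0)=\mathbf 0$, thus costs one further filter pole. Second, separate filters on $u$ and $y$ contribute only their common poles as nodes. The need for matched filters is avoided by placing a single filter $\Lambda$ between the hold and the loop, which gives the same step response $\mathbf x$.

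The analysis does not give the rate on the boundary $\alpha=\gamma$, and it does not cover repeated prefilter poles or nonlinear controllers.
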